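# Teaching Invariance with One Noisy Bit When the Mediator Is Local and Connected

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can be made invariant to unknown shortcuts if its training examples are annotated with the mediator, the variable that carries the entire effect of the label on the input. We show that one noisy bit per example can replace this annotation when the mediator is local and connected. In our setting, each patch of the input reveals a finite-valued part of the mediator through an unknown decoder from a known class. These parts are linked within each label class by full-rank dependences, and the bit's mean separates the values of one part. The bit may be independent of the label.

Given overlap between the classes on single patches, we recover all connected parts with polynomially many samples and calls to a weighted classification oracle. The resulting predictor competes with predictors that see those parts, on every shifted distribution whose single patches are covered by the training data. We also determine the minimax rate of decoding binary parts under pairwise locality. It is $L^2\log|\mathcal C|/n$, where $L$ is a shortest-path distance from the annotation and the decoder class $\mathcal C$ has at least as many members as there are patches. Ordinary distillation from patch to patch can need exponentially many samples.

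## 1 Introduction

Predictors often rely on shortcuts, which are features associated with the label in one dataset but not in the next. Zapzalka and Makar proposed a way to remove shortcuts without naming them. They assume that each training example comes with its mediator $M$. Their methods, Mediator Bottleneck Models (MBM) and Teaching Invariance using Privileged Mediation Information (TIPMI), recover the best invariant predictor at the population level.

Consider their example of diagnosing knee osteoarthritis. A complete mediator would describe every effect of the disease on the X-ray. A clinician is more likely to supply a yes-or-no answer, sometimes wrong, about narrowing at one location. This leaves two problems. **(1)** A student taught from this answer is limited by its teacher, who may be at chance. **(2)** Searching for the remaining signs of disease through their association with the label finds the shortcuts as well.

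We use a different signal. Among patients with the same diagnosis, neighboring parts of the joint depend on each other but not on the scanner. A part known to be invariant can therefore teach the next part. The difficulty is stability. Each step weakens the mediator's signal, while a shortcut shared by both patches passes at full strength. An error too small to appear in the sample can then take over the predictor. We show that teaching in both directions makes errors add instead of multiply.

Under the assumptions of Section 3, our contributions are the following. **(1)** We give an oracle-efficient method that recovers the connected part of the mediator from one bit per example, without knowing the dependence graph (Theorem 1). Its sample size does not depend on the number of shortcuts. **(2)** We prove a conservation law for information about the mediator (Lemma 1). It yields a second estimator, not known to be efficient, with a fast rate (Theorem 2). **(3)** We prove that this rate is minimax optimal for binary parts (Theorem 3).

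## 2 Related Work

**Privileged information and shortcut learning.** Distillation from privileged information (Vapnik & Vashist, 2009; Lopez-Paz et al., 2015) and concept bottlenecks (Koh et al., 2020) underlie TIPMI and MBM, whose optimality requires the whole mediator. Other routes to invariance use shortcut labels (Veitch et al., 2021; Makar et al., 2022), several environments (Arjovsky et al., 2019), or a counterfactual editor (Matton et al., 2026). We replace these resources by structural assumptions on the mediator.

**Learning from several views.** Co-training assumes conditionally independent views (Blum & Mitchell, 1998), and Lang et al. (2024) relax this to expansion. Multi-view representation learning recovers what the views share (Lyu et al., 2021). Our patches can share arbitrary shortcuts. Our rank condition is familiar from hidden Markov models (Mossel & Roch, 2005), where emissions are conditionally independent. Our locality condition is a form of lumpability (Kemeny & Snell, 1960).

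**Exogenous noise.** The closest technical work decodes latent states in the presence of temporally correlated distractors. Efroni et al. (2021) use actions and nearly deterministic dynamics, and Misra et al. (2024) prove a lower bound for learning without actions. Levine et al. (2025) use two agents whose behavior differs at every state, which supplies supervision at every step. They identify multiplicative error growth as the obstacle to recursive decoding and design their algorithm to avoid recursion. We have supervision at only one location and must make the recursion stable.

**Tools.** We use the binomial series for the polar factor of a matrix (Björck & Bowie, 1971). We also use orthogonal matching pursuit (Pati et al., 1993) in the spirit of multiaccuracy (Hébert-Johnson et al., 2018). The lower bound follows Assouad's method.

## 3 Preliminaries

### 3.1 Problem Setting

We adopt the anti-causal model of Zapzalka and Makar. A label $Y\in\{0,1\}$ generates $M$, the shortcuts $V$ are independent of $M$ given $Y$, and $X$ is generated from $(M,V)$. The input consists of patches $X_1,\dots,X_p\in\mathcal X$. The mediator consists of parts $M_j=\pi_j(X_j)\in[k]$, where $k\ge2$.

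Neither $M$ nor $V$ is observed. Write $P_s$ for the source distribution and $P^y=P_s(\cdot\mid Y=y)$. From each $P^y$ we observe $n$ independent pairs $(X,W)$, where $W\in\{0,1\}$ is the annotation. The first three assumptions are made under each $P^y$.

**Assumption 1 (locality).** $X_j\perp M_i\mid M_j$ for all $i\ne j$, and $X_1\perp W\mid M_1$.

**Assumption 2 (decodability).** For every $j$ and every value $a$ of $\pi_j$, the indicator $\mathbf 1[\pi_j=a]$ belongs to a known finite class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, and $P^y(M_j=a)\ge\beta$.

**Assumption 3 (weak annotation).** $M_1$ takes all $k$ values, and the numbers $P^y(W=1\mid M_1=a)$ differ pairwise by at least $\Delta$.

**Assumption 4 (patch overlap).** If $P^y_j$ is the law of $X_j$ under $P^y$, then $\int_{\{\pi_j=a\}}\min(dP^0_j,dP^1_j)\ge\omega$ for every $j$ and every value $a$ of $\pi_j$.

Locality holds whenever $X_j=h_j(M_j,V)$ and $(M,W)\perp V\mid Y$. The maps $h_j$ may be nonlinear, and every shortcut may affect every patch. Assumption 4 only serves to match the names of values across the two classes. It allows the full vector $V$ to determine $Y$. Note that $k\le1/\beta$.

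The *strength* $\gamma^y_{ij}$ of the edge between patches $i$ and $j$ is the $k$-th singular value of the matrix
$$\left(\frac{P^y(M_i=a,M_j=b)}{\sqrt{P^y(M_i=a)P^y(M_j=b)}}\right)_{a,b}.$$
It is zero if either part has fewer than $k$ values. For $k=2$ it is the absolute correlation. Define
$$L^y_j=\frac1\Delta+\min_{\text{paths from 1 to }j}\ \sum_{\text{edges }e}\frac1{\gamma^y_e}.$$
Let $J_\gamma$ be the set of patches joined to patch 1, in each class, by a path of edges of strength at least $\gamma$.

Throughout, $\delta$ is a failure probability, $D=\log(|\mathcal C|pk/\delta)$, and $C,c>0$ denote absolute constants.

### 3.2 Counterfactual Invariance

Let $\mathcal P$ be the family of targets obtained by changing $P_s(V\mid Y)$. Every $P_t\in\mathcal P$ has the same decoders $\pi_j$ and the same law of $(M,Y)$. Write $\mathrm{err}_{P}(f)=P(f(X)\ne Y)$.

Functions of $M$ are counterfactually invariant. The best of them minimizes the worst-case error over $\mathcal P$, because it is Bayes optimal when $V\perp Y$.

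Put $\bar P=(P^0+P^1)/2$. We measure a shift one patch at a time:
$$\kappa(P_t)=\sup_{j,A}\frac{P_t(X_j\in A)}{\bar P(X_j\in A)}.$$

**Example.** Let $M_1$ be a uniform sign independent of $Y$. Given $(M_1,Y)$, let the products $M_{j-1}M_j$ be independent signs with mean $Y-\frac12$. Let the bits $V_j$ be independent given $Y$, each equal to $Y$ with probability $0.9$. Let $X_j$ be an unknown injective encoding of $(M_j,V_j)$, and let $W=\mathbf 1[M_1=1]$.

Here $W$ is independent of $Y$, so TIPMI and MBM run with $W$ are at chance. Yet $M$ predicts $Y$ with error $e^{-\Omega(p)}$. We have $\Delta=1$, $\beta=1/2$, $\omega=0.1$ and $J_{1/2}=[p]$. Moreover $\kappa\le4$ for *every* target, including those concentrated on shortcut vectors that never appear in training.

Some assumption beyond the causal graph is needed. Take $p=2$ and $X=M$ in the example. The same data arise if the mediator is $M_1$ alone and $M_1M_2$ is a shortcut. Locality excludes this second explanation.

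## 4 Enforcing invariance using one bit

### 4.1 An unstable solution: one-way distillation

The natural extension of TIPMI is a relay. Within a class, the decoder of patch $j-1$ labels $n$ fresh examples. The decoder of patch $j$ is then the candidate that agrees with the most labels, with ties broken at random.

**Proposition 1.** *For the mediator in the example, with $p\ge3$ and $Y=1$, there are renderings $X_j=h_j(M_j,V)$ and two candidate decoders, one of them correct, with the following property. If $n\le2^{p-3}$, then with probability at least $c$ the relay started from the true $\pi_1$ ends with a decoder that depends on $V$ alone.*

The proof is in Appendix A. Teaching patch $p$ directly from $W$ does not help, since their correlation is $2^{1-p}$.

### 4.2 Self-Consistent Bottlenecks

Fix a class. We identify functions with their values on its sample and use the inner product $\langle u,v\rangle=\frac1n\sum_l u_lv_l$. The orthogonal projection onto a subspace $H$ is $\mathsf P_H$, and $\|\cdot\|_F$ is the Frobenius norm.

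A *candidate decoder* is a map $\mathcal X\to[k]$ whose nonempty level sets have indicators in $\mathcal C$. Given candidates $\hat\pi_1,\dots,\hat\pi_p$, let $Q_j$ project onto the functions of $\hat\pi_j(X_j)$. For another candidate $\pi'$, let $R_{j,\pi'}$ project onto the sum of that space and the space of functions of $\pi'(X_j)$.

A *Self-Consistent Bottleneck* (SCB) is any choice of candidates such that, for all $\pi'$ and all $i\ne j$,
$$\|(R_{j,\pi'}-Q_j)Q_i\|_F\le\eta,\qquad \|(R_{1,\pi'}-Q_1)W\|\le\eta\sqrt\beta. \tag{1}$$
Here $\eta=C_0k\sqrt{D/(\beta n)}$, with the constant $C_0$ of Lemma B.1. If no choice exists, the output is arbitrary. In words, no other reading of a patch helps to predict the code of another patch.

### 4.3 Round-Trip Distillation

SCB searches over all patches jointly. *Round-Trip Distillation* (RTD) needs only a weighted classification oracle. Given points $x_l\in\mathcal X$ and real weights $r_l$, the oracle returns a maximizer of $\sum_l r_lc(x_l)$ over $c\in\mathcal C$.

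Let $\mathcal C_j\subseteq\mathbb R^n$ consist of the members of $\mathcal C$ evaluated on patch $j$. The subroutines below use integers $T$ and $1/\alpha$, set in Appendix C.

- **Grow$_j(H,r)$.** While some $c\in\mathcal C_j$ has $|\langle r-\mathsf P_Hr,c\rangle|>\alpha$, add $c$ to the subspace $H$. Return $H$.
- **Fit$_j(r)$.** Return $\mathsf P_Hr$ for $H=\mathrm{Grow}_j(\{0\},r)$.
- **Cluster at scale $s$.** Given $n$ points, while some point has more than $\beta n/4$ unassigned points within distance $s/5$, make a cluster of all unassigned points within $2s/5$ of it. Assign leftover points arbitrarily.

**Transfer$_{i\to j}(f)$.** Start from $H=\mathrm{span}(f)$ and $H'=\{0\}$. Repeat the following for $\alpha^{-2}$ rounds, and return the average of the recorded vectors.

1. Set $\phi_0=f$ and, for $0\le t<T$,
$$\psi_t=\mathsf P_{H'}\phi_t,\qquad \phi_{t+1}=\phi_t-\mathsf P_H\psi_t .$$
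Record $\sum_{t<T}w_t\psi_t$, where $w_t=\binom{2t}{t}4^{-t}$.
2. For each $t<T$, update $H'\leftarrow\mathrm{Grow}_j(H',\phi_t)$ and $H\leftarrow\mathrm{Grow}_i(H,\psi_t)$.

Transfer teaches forward, teaches back, and repeats with whatever failed to return. It never increases the total norm, and it nearly preserves the norm of the mediator component. This leaves little room for a shortcut component to grow.

The full algorithm takes a threshold $\gamma$ and an accuracy $\epsilon$. It also takes a class $\mathcal G$ of *heads* $[k]^p\to\{0,1\}$ with VC dimension $d_{\mathcal G}$. We assume that $\mathcal G$ contains the constants and is closed under permuting the values of any coordinate.

**First patch (Step 1, in each class).** Cluster the values of $\mathrm{Fit}_1(W)$ at scale $\Delta/2$. Replace each cluster's indicator by the nearest member of $\mathcal C_1$. Normalize these to get unit vectors $f_1^1,\dots,f_1^k$, and mark patch 1 as reached.

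**Propagation (Step 2, in each class).** Accept an edge from a reached patch $i$ to an unreached patch $j$ if the map $z\mapsto\sum_az_a\mathrm{Fit}_j(f_i^a)$ on $\mathbb R^k$ has smallest singular value at least $3\gamma/4$. Then set $f_j^a=\mathrm{Transfer}_{i\to j}(f_i^a)$ for each $a$ and mark $j$ as reached. When no further edge is accepted, cluster the $n$ values of $(f_j^1,\dots,f_j^k)$ at scale 1 for each reached $j$.

**Merging (Step 3).** Let $\hat J$ be the set of patches reached in both classes. For $j\in\hat J$ and each class-0 cluster $a$, choose a class-1 cluster and a $c_a\in\mathcal C$ that minimize the sum of the empirical disagreement rates of $c_a$ with the two clusters. Let $\hat\pi_j(x)$ be the first $a$ with $c_a(x)=1$, or 1 if there is none.

**Head (Step 4).** Draw $C(d_{\mathcal G}+\log(2/\delta))/\epsilon^2$ fresh pairs $(X,Y)$ from $P_s$. Among the heads that read only $\hat J$, let $\hat g$ minimize the empirical error on the decoded inputs. Output $\hat f=\hat g\circ\hat\pi$.

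## 5 Theory

### 5.1 RTD is robust and efficient

Let $\mathrm{err}^*_\gamma$ be the least value of $P_s(g(M)\ne Y)$ over heads $g\in\mathcal G$ that read only $J_\gamma$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold with known $k,\beta,\Delta,\omega$, and let $\gamma,\epsilon,\delta\in(0,1)$. There is a fixed polynomial $\Gamma$ in $p,1/\beta,1/\Delta,1/\omega,1/\gamma,1/\epsilon$ such that the following holds for $n\ge\Gamma D$. Steps 1–3 use at most $\Gamma$ oracle calls and $\mathrm{poly}(n,\Gamma)$ arithmetic operations. With probability at least $1-\delta$:*

*(i) $\hat J\supseteq J_\gamma$, and each $j\in\hat J$ has a permutation $\sigma_j$ of $[k]$ with $\bar P(\hat\pi_j(X_j)\ne\sigma_j(M_j))\le\epsilon/p$.*

*(ii) There is a counterfactually invariant $f^\circ$ such that, for all $P_t\in\mathcal P$ simultaneously,*
$$P_t(\hat f(X)\ne f^\circ(X))\le\kappa(P_t)\,\epsilon,\qquad \mathrm{err}_{P_t}(\hat f)\le \mathrm{err}^*_\gamma+(5+\kappa(P_t))\,\epsilon .$$

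The proof is in Appendix C. When $J_\gamma$ contains every nonconstant part, the benchmark is the best head with access to the whole mediator. Otherwise RTD may omit some patches, but every patch that it uses is decoded accurately.

In the example, let $\mathcal G$ be the linear threshold functions of the products $M_{j-1}M_j$. Then RTD has error at most $e^{-\Omega(p)}+9\epsilon$ on every target, although its annotation is independent of the label.

### 5.2 The minimax rate of decoding

#### 5.2.1 Conservation of mediator information

In the next lemma, $E$ and $E'$ represent the true parts at two patches, and $Q$ and $Q'$ represent the learned codes. The number $\|(I-Q)E\|_F$ measures how much of the true part a code misses.

**Lemma 1.** *Let $E,Q,E',Q'$ be orthogonal projections. Let $R$ project onto $\operatorname{ran}E+\operatorname{ran}Q$, and define $R'$ likewise. Suppose that $B=E'E$ maps $\operatorname{ran}E$ bijectively onto $\operatorname{ran}E'$, with smallest singular value $\sigma$. Suppose also that*
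$$(R'-E')E,\quad (R-E)E',\quad (R'-Q')Q,\quad (R-Q)Q'$$
*all have Frobenius norm at most $\eta$. Then*
$$\big|\,\|(I-Q')E'\|_F-\|(I-Q)E\|_F\,\big|\le2\eta/\sigma .$$

A weak edge thus magnifies only the new error $\eta$. The error inherited from earlier patches passes through with coefficient one.

**Theorem 2.** *Fix a class $y$ in which Assumptions 1–3 hold. With probability at least $1-\delta$, every SCB satisfies, for every patch $j$,*
$$\min_{\text{permutations }\sigma}P^y\big(\hat\pi_j(X_j)\ne\sigma(M_j)\big)\le C\,\frac{k^2}{\beta}\cdot\frac{(L_j^y)^2\,D}{n}.$$

SCB needs no knowledge of the graph, the edge strengths or $\Delta$. In the example, the bound is $O(p^2D/n)$.

#### 5.2.2 A matching lower bound

**Theorem 3.** *Let $k=2$, let $p,d,n\ge1$, and let $\gamma_1,\dots,\gamma_p\in(0,1/4]$. There are a class with $|\mathcal C|=2^{d+1}$ and a family of sources satisfying Assumptions 1–4 with $\beta=\omega=1/2$ and $\Delta=\gamma_1$. In both label classes, edge $(j-1,j)$ has strength $\gamma_j$ for $2\le j\le p$ and all other edges have strength zero, so $L_p^y=L:=\sum_j1/\gamma_j$. For every estimator $\hat\pi_p$, some source in the family gives*
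$$\min_\sigma P^y\big(\hat\pi_p(X_p)\ne\sigma(M_p)\big)\ge c\min\{1,\ L^2d/n\}$$
*with probability at least $1/8$.*

For balanced binary parts, constant confidence and $|\mathcal C|\ge p$, Theorems 2 and 3 agree up to an absolute constant. They do so for every sequence of strengths in $(0,1/4]$. Both proofs are in Appendix D.

## 6 Conclusion

When a mediator is local and connected, the annotation need not describe it. The annotation only has to identify one part as invariant, and dependence within each class identifies the rest. This takes polynomially many samples and classification calls, provided that teaching runs in both directions.

**Limitations and Future Work.** We assume finite-valued parts, exact decodability and full-rank edges. Continuous parts and rank-deficient edges remain open. The polynomial in Theorem 1 has high degree, and we report no experiments. We do not know whether an oracle-efficient method attains the rate of Theorem 2. The lower bound concerns decoding under Assumption 1. Faster rates may be possible for predicting $Y$, or under the stronger model $X_j=h_j(M_j,V)$.

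## References

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

Å. Björck and C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.*, 1971.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, and J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2021.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

J. Kemeny and J. Snell. *Finite Markov Chains*. 1960.

P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.

H. Lang, D. Sontag, and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

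A. Levine, P. Stone, and A. Zhang. Offline action-free learning of Ex-BMDPs by comparing diverse datasets. arXiv:2503.21018, 2025.

D. Lopez-Paz, L. Bottou, B. Schölkopf, and V. Vapnik. Unifying distillation and privileged information. arXiv:1511.03643, 2015.

Q. Lyu, X. Fu, W. Wang, and S. Lu. Understanding latent correlation-based multiview learning and self-supervision. arXiv:2106.07115, 2021.

M. Makar et al. Causally motivated shortcut removal using auxiliary labels. *AISTATS*, 2022.

K. Matton, R. Picard, J. Guttag, and M. Makar. Counterfactual test-time augmentation for shortcut removal in language models. arXiv:2610.33904, 2026.

D. Misra, A. Saran, T. Xie, A. Lamb, and J. Langford. Towards principled representation learning from videos for reinforcement learning. arXiv:2403.13765, 2024.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

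Y. Pati, R. Rezaiifar, and P. Krishnaprasad. Orthogonal matching pursuit. *Asilomar Conference*, 1993.

V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.

V. Veitch, A. D'Amour, S. Yadlowsky, and J. Eisenstein. Counterfactual invariance to spurious correlations. *NeurIPS*, 2021.

D. Zapzalka and M. Makar. Teaching invariance using privileged mediation information. openreview.net/forum?id=8ZLhuo32Kz.

## A Section 4.1 Proofs

*Proof of Proposition 1.* Let $V=(U,Z)$, where $U$ is a sign, $Z$ is uniform on $[0,1]$, and $U,Z,M$ are independent within the class. Put $X_j=(M_j,U,\mathbf 1[Z\le2^{j-p}])$ and call the last coordinate the flag. The good candidate outputs $M_j$. The bad candidate outputs $U$ if the flag is on and $M_j$ otherwise. At patch $p$ it always outputs $U$.

Let $j_0\ge2$ be the last index with $n2^{j_0-p}\le1/2$. At step $j_0$, no flag is on with probability at least $1/2$. The bad candidate is therefore chosen with probability at least $1/4$.

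Suppose it was chosen at step $j-1$. The two candidates disagree on $X_j$ with probability $2^{j-p}/2$. Given a disagreement, the previous flag is on with probability $1/2$, and then the label is $U$. Otherwise the label is $M_{j-1}$, which equals $U=-M_j$ with probability $1/4$. Each disagreement thus favors the bad candidate with probability $5/8$.

The bad candidate is therefore kept with probability at least $1/2$. With $K\sim\mathrm{Bin}(n,2^{j-p}/2)$ disagreements, Hoeffding's inequality also bounds the probability of losing it by $\mathbb E e^{-K/32}\le\exp(-n2^{j-p}/100)$. Since $n2^{j-p}>2^{j-j_0-2}$, it survives to the end with probability at least
$$\tfrac14\prod_{l\ge1}\max\{\tfrac12,\ 1-e^{-2^l/400}\}>0.\qquad\square$$

## B Concentration

Fix a class and drop the superscript $y$. Let $E_j$ project onto the functions of $M_j$ in $\mathbb R^n$, and let $\hat\gamma_{ij}$ be the $k$-th singular value of $E_jE_i$. When $j$ is clear, write $\mathbf 1_a=\mathbf 1[M_j=a]$ and $\hat p_a=\|\mathbf 1_a\|^2$.

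**Lemma B.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge k$ and $\eta=C_0\sqrt{kND/(\beta n)}$, and suppose that $\eta\le\Delta/4$. Under Assumptions 1–3, the following hold with probability at least $1-\delta/4$.*

*(a) Every value of every part has $\hat p_a\ge\beta/2$. The $k$ values of $E_1W$ differ pairwise by at least $\Delta/2$. Every edge has $|\hat\gamma_{ij}-\gamma_{ij}|\le\eta$.*

*(b) If $R$ projects onto the span of $\operatorname{ran}E_j$ and at most $N$ members of $\mathcal C_j$, then $\|(R-E_j)E_i\|_F\le\eta$ for all $i\ne j$. If $j=1$, then also $\|(R-E_1)W\|\le\eta\sqrt\beta$.*

*(c) For all $j$, $a$ and $c\in\mathcal C$, the probability of $\{c(X_j)\ne\mathbf 1_a\}$ is at most twice its empirical frequency plus $C_0D/n$.*

*Proof.* (a) Consider the events that specify the values of at most two of $W,M_1,\dots,M_p$. By Bernstein's inequality and a union bound, each such event of probability $q$ has frequency within $C(\sqrt{qD/n}+D/n)$ of $q$.

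Put $\iota=\sqrt{D/(\beta n)}\le\eta/(C_0k)$. The frequencies $\hat p_a$ then have relative error $O(\iota)$. The conditional means of $W$ and the entries of the normalized tables have absolute error $O(\iota)$. The empirical normalized table is the matrix of $E_jE_i$ in the bases $\mathbf 1_a/\sqrt{\hat p_a}$. Weyl's inequality gives $|\hat\gamma_{ij}-\gamma_{ij}|=O(k\iota)$. Take $C_0$ large.

(b) Fix $j$ and the members of $\mathcal C$, and condition on the $n$ values of $X_j$. Then $R-E_j$ is a fixed projection of rank at most $N$. Let $Z$ be $\mathbf 1[M_i=a]$, or $W$ if $j=1$. By locality, $\mathbb E[Z\mid X_j]$ is a function of $M_j$. Hence $(R-E_j)Z=(R-E_j)\xi$, where $\xi=Z-\mathbb E[Z\mid X_j]$.

For a fixed unit vector $u$, Hoeffding's inequality gives $\Pr(\langle u,\xi\rangle>t)\le e^{-2nt^2}$. Take a union bound over a $\frac12$-net, of size at most $5^N$, of the unit sphere in $\operatorname{ran}(R-E_j)$. Take a further union bound over $i,j,a$ and the at most $(|\mathcal C|+1)^N$ choices of members. This gives $\|(R-E_j)Z\|^2\le CND/n$ in all cases. By (a), $\|(R-E_j)E_i\|_F^2\le(2k/\beta)\,CND/n$.

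(c) This is the multiplicative Chernoff bound with a union bound. $\square$

## C Section 5.1 Proofs

Set the parameters in this order:
$$\mu=\tfrac1{10}\min\Big\{\omega,\beta,\frac{\epsilon}{pk}\Big\},\qquad \tau=\frac{\mu\gamma^2}{1000k},\qquad T=\Big\lceil\frac4{\gamma^2}\log\frac{4p}\tau\Big\rceil,$$
$$\nu=\frac{\tau\beta\Delta^2}{6400\,pT^2},\qquad \frac1\alpha=\Big\lceil\frac8{\beta\nu}\Big\rceil,\qquad N=2T\alpha^{-4}.$$
Take $n\ge4C_0^2kND/(\beta\nu^2)$, which is $D$ times a polynomially bounded quantity. Then $\eta\le\nu/2$, $4\alpha/\beta\le\nu/2$ and $C_0D/n\le\mu/2$. We work on the event that Lemma B.1 holds in both classes.

A vector is *$m$-sparse at $j$* if it is a linear combination of at most $m$ members of $\mathcal C_j$. Put $\|r\|_j=\max_{c\in\mathcal C_j}|\langle r,c\rangle|$, so that $\|r\|_j\le\|r\|$. We use three facts.

First, each addition in Grow lowers $\|r-\mathsf P_Hr\|^2$ by more than $\alpha^2$. A call with $\|r\|\le1$ therefore makes at most $\alpha^{-2}$ additions.

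Second, since $\|E_jr\|^2=\sum_a\langle r,\mathbf 1_a\rangle^2/\hat p_a$ and $k\le1/\beta$,
$$\|E_jr\|\le(2/\beta)\|r\|_j. \tag{2}$$

Third, if $\phi$ is $N$-sparse at $i$, then $\phi-E_i\phi=(R-E_i)\phi$ for a projection $R$ as in Lemma B.1(b). Hence, for $j\ne i$,
$$\|E_j\phi-E_jE_i\phi\|\le\eta\|\phi\|. \tag{3}$$

**Lemma C.1 (transfer).** *Suppose that $\hat\gamma_{ij}\ge\gamma/2$. Let $B=E_jE_i$, viewed as a map $\operatorname{ran}E_i\to\operatorname{ran}E_j$, and let $O=B(B^*B)^{-1/2}$, an isometry between these spaces. Let $f$ be $N/2$-sparse at $i$ with $\|f\|\le1$. Then $u=\mathrm{Transfer}_{i\to j}(f)$ is $N/2$-sparse at $j$, and*
$$\|u\|\le1,\qquad \|E_ju-OE_if\|\le\tau/(2p).$$

*Proof.* Let $q(x)=x\sum_{t<T}w_t(1-x^2)^t$. The $w_t$ decrease from $w_0=1$, and $\sum_{t\ge0}w_tz^t=(1-z)^{-1/2}$. Therefore
$$1-(1-x^2)^T\le q(x)\le1\qquad\text{for }x\in[0,1]. \tag{4}$$

*The norm does not grow.* In any round, let $G:H\to H'$ be the restriction of $\mathsf P_{H'}$. Then $\phi_t=(I-G^*G)^tf$ and $\psi_t=G\phi_t$ have norm at most 1. The recorded vector is $G\sum_{t<T}w_t(I-G^*G)^tf$. The singular values of this operator are values of $q$ on $[0,1]$, so the recorded vector has norm at most 1. The same holds for the average $u$.

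Each of $H,H'$ receives at most $T\alpha^{-4}=N/2$ additions. Let $\bar\phi_t,\bar\psi_t$ denote averages over the rounds. Then $\bar\phi_t$ is $N$-sparse at $i$, while $\bar\psi_t$ and $u$ are $N/2$-sparse at $j$.

*The averaged residuals are small.* Fix $t$. Let $H'_s$ be the value of $H'$ at the start of round $s$. Let $H'_{s,t}$ be its value just after that round's call to Grow on $\phi_t$. In round $s$,
$$\phi_t-\psi_t=(\mathsf P_{H'_{s,t}}-\mathsf P_{H'_s})\phi_t+(I-\mathsf P_{H'_{s,t}})\phi_t .$$
The second term has $\|\cdot\|_j\le\alpha$ by the stopping rule. The first has norm at most 1, lies in $H'_{s+1}$, and is orthogonal to $H'_s$. The first terms of different rounds are therefore orthogonal, and their average has norm at most $\alpha$.

The same argument applies to $\phi_{t+1}-\phi_t+\psi_t=(I-\mathsf P_H)\psi_t$. Thus
$$\|\bar\phi_t-\bar\psi_t\|_j\le2\alpha,\qquad\|\bar\phi_{t+1}-\bar\phi_t+\bar\psi_t\|_i\le2\alpha. \tag{5}$$

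*The mediator component is preserved.* Put $x_t=E_i\bar\phi_t$ and $y_t=E_j\bar\psi_t$. By (2), (3) and (5),
$$\|y_t-Bx_t\|\le\nu,\qquad\|x_{t+1}-x_t+B^*y_t\|\le\nu .$$
Hence $\|x_{t+1}-(I-B^*B)x_t\|\le2\nu$. Since $B$ and $I-B^*B$ are contractions, induction gives
$$\|y_t-B(I-B^*B)^tE_if\|\le(2t+1)\nu .$$
Sum with the weights $w_t\le1$ and apply (4) to the singular values of $B$:
$$\|E_ju-OE_if\|\le T^2\nu+e^{-\gamma^2T/4}\le\tau/(2p).\qquad\square$$

**Lemma C.2 (fitting).** *Let $r_0$ be a unit vector in $\operatorname{ran}E_i$ with $i\ne j$, or let $r_0=W$ and $j=1$. If $\|r\|\le1$, then $\|\mathrm{Fit}_j(r)-E_jr_0\|\le\|r-r_0\|+\sqrt\nu$.*

*Proof.* Put $v=\mathrm{Fit}_j(r)$ and $z=v-E_jr_0$. Since $r-v\perp v$,
$$\|z\|^2=\langle r-v,E_jr_0\rangle+\langle r-r_0,z\rangle+\langle r_0-E_jr_0,z\rangle .$$
The first term is at most $2\alpha/\beta$ by (2). The vector $z$ lies in the range of a projection $R$ as in Lemma B.1(b), so the last term is at most $\eta\|z\|$. Solving the quadratic inequality gives $\|z\|\le\|r-r_0\|+\eta+\sqrt{2\alpha/\beta}$. The last two terms sum to at most $\sqrt\nu$. $\square$

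**Lemma C.3 (clustering).** *Let $z_1,\dots,z_k$ be at pairwise distance at least $s$. Suppose that the $n$ points have mean squared distance at most $ms^2/100$ from their centers $z_{M_j}$, where $m<\beta/4$. Then clustering at scale $s$ returns $k$ clusters, which match the values of $M_j$ on all but a fraction $m$ of the sample.*

*Proof.* Call a point good if it is within $s/10$ of its center. At most $mn$ points are bad, so each value has more than $\beta n/4$ good points.

A selected point is within $s/5$ of an unassigned good point, say of value $a$, and so is within $3s/10$ of $z_a$. Its cluster therefore contains all good points of value $a$ and no other good point. While the good points of some value remain unassigned, any one of them can be selected. $\square$

*Proof of Theorem 1.* We claim that every reached patch $j$ has an orthonormal basis $e_j^1,\dots,e_j^k$ of $\operatorname{ran}E_j$ with
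$$\|f_j^a\|\le1,\qquad\langle f_j^a,e_j^a\rangle\ge1-\frac\tau2-\frac{\ell_j\tau}{2p}, \tag{6}$$
where $\ell_j<p$ is the number of transfers leading to $j$. In particular, $\|f_j^a-e_j^a\|^2\le2\tau$.

*Step 1.* By Lemmas C.2 and C.3, the clustering errs on a fraction at most $m=400\nu/\Delta^2<\beta/4$. Index the clusters by their true values. The nearest member $c\in\mathcal C_1$ to cluster $a$ satisfies $\|c-\mathbf 1_a\|^2\le2m$, and so is nonzero. With $e_1^a=\mathbf 1_a/\|\mathbf 1_a\|$,
$$\|f_1^a-e_1^a\|^2\le4\|c-\mathbf 1_a\|^2/\hat p_a\le16m/\beta\le\tau .$$
Both vectors have unit norm, so (6) holds for $j=1$.

*Step 2.* Suppose that (6) holds at $i$. By Lemma C.2, $\|\mathrm{Fit}_j(f_i^a)-E_je_i^a\|\le\sqrt{2\tau}+\sqrt\nu$. The tested singular value is therefore within $\sqrt k(\sqrt{2\tau}+\sqrt\nu)+\eta<\gamma/4$ of both $\hat\gamma_{ij}$ and $\gamma_{ij}$. Every tested edge of strength at least $\gamma$ is accepted, so all of $J_\gamma$ is reached.

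Every accepted edge has $\hat\gamma_{ij}\ge\gamma/2$, so Lemma C.1 applies. With $e_j^a=Oe_i^a$,
$$\langle f_j^a,e_j^a\rangle\ge\langle OE_if_i^a,Oe_i^a\rangle-\frac\tau{2p}=\langle f_i^a,e_i^a\rangle-\frac\tau{2p}.$$
This proves (6) by induction.

For the final clustering, let $z_b$ be the value of $(e_j^1,\dots,e_j^k)$ on $\{M_j=b\}$. The vectors $\sqrt{\hat p_b}\,z_b$ form an orthogonal matrix, so the $z_b$ are at pairwise distance at least 1. The mean squared distance to the centers is at most $2k\tau\le\mu/100$. By Lemma C.3, the clusters err on a fraction at most $\mu$.

*Step 3.* Index the clusters of both classes by their true values. Suppose that class-0 cluster $a$ is paired with class-1 cluster $b$. The true indicator shows that the minimized objective is at most $2\mu$. The empirical rates of $\{c_a\ne\mathbf 1_a\}$ in class 0 and $\{c_a\ne\mathbf 1_b\}$ in class 1 thus sum to at most $4\mu$. By Lemma B.1(c),
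$$P^0(c_a\ne\mathbf 1_a)+P^1(c_a\ne\mathbf 1_b)\le9\mu<\omega .$$
If $b\ne a$, every point of $\{\pi_j=a\}$ belongs to one of these two events, which contradicts Assumption 4. So $b=a$. A union bound over $a$ shows that $\hat\pi_j$ has error at most $9k\mu/2\le\epsilon/p$ under $\bar P$, up to the naming of the clusters. This proves (i).

*Step 4.* Put $\tilde M=(\sigma_j(M_j))_{j\in\hat J}$. By (i), $\hat\pi(X)\ne\tilde M$ has probability at most $\kappa(P_t)\epsilon$ under $P_t$. Since $P_s\le2\bar P$, it has probability at most $2\epsilon$ under $P_s$.

By the VC bound for empirical risk minimization, with probability at least $1-\delta/2$ the head $\hat g$ is within $\epsilon$ of the best permitted head on the decoded inputs. Since $\mathcal G$ is closed under permutations and $\hat J\supseteq J_\gamma$, the predictor $f^\circ=\hat g(\tilde M)$ has source error at most $\mathrm{err}^*_\gamma+5\epsilon$. It is a function of $M$, so its error is the same under every $P_t$. This proves (ii).

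Steps 1–3 make $O(pkT\alpha^{-4}+p^2k\alpha^{-2}+pk^2)$ oracle calls. The remaining work is linear algebra and clustering on $n$ points. $\square$

## D Section 5.2 Proofs

*Proof of Lemma 1.* Put $A=R-Q$ and $A'=R'-Q'$, which are projections. The two norms to be compared are $\theta=\|AE\|_F$ and $\theta'=\|A'E'\|_F$. Their squares are the traces of $K=EAE$ and $K'=E'A'E'$.

Using $A'R'=A'$ and $E=AE+QE$, we get
$$K'B=E'A'AE+E'A'QE-E'A'(R'-E')E .$$
Using $RA=A$ and $E'=E'A'+E'Q'$, we get
$$BK=E'A'AE+E'Q'AE-E'(R-E)AE .$$
The first terms cancel, leaving
$$K'B-BK=E'A'\,\big[A'QE-(R'-E')E\big]-\big[E'Q'A-E'(R-E)\big]\,AE .$$
Each bracket has Frobenius norm at most $2\eta$. Multiply on the left by the pseudoinverse of $B$ and take traces. The left side becomes $\theta'^2-\theta^2$. By Cauchy–Schwarz, the right side has absolute value at most $2\eta(\theta'+\theta)/\sigma$. Divide by $\theta'+\theta$; if it is zero, there is nothing to prove. $\square$

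*Proof of Theorem 2.* Take $C\ge1024C_0^2$. The bound is trivial unless $\eta L_j<1/32$, so consider only such patches. If there is one, Lemma B.1 applies with $N=k$. Part (b) of that lemma shows that the true decoders satisfy (1), so an SCB exists. Take any SCB and put $\theta_j=\|(I-Q_j)E_j\|_F$.

*The first patch.* Apply (1) with $\pi'=\pi_1$, and Lemma B.1(b) to the same projection. Together they give $\|Q_1W-E_1W\|\le2\eta\sqrt\beta$. Round $Q_1W$ to the nearest value of $E_1W$. This predicts $M_1$ from $\hat\pi_1(X_1)$ with empirical error at most $m=64\beta\eta^2/\Delta^2$. Hence
$$\theta_1^2=\sum_a\frac{\|(I-Q_1)\mathbf 1_a\|^2}{\hat p_a}\le\frac2\beta\cdot2m,\qquad\text{so}\qquad\theta_1\le\frac{16\eta}\Delta .$$

*The path.* On a shortest path to $j$, every edge has $\hat\gamma_e\ge\gamma_e-\eta\ge\gamma_e/2$. Two of the four norm bounds in Lemma 1 come from Lemma B.1(b). The other two come from (1), with $\pi'$ the true decoder. Each edge therefore adds at most $4\eta/\gamma_e$ to $\theta$, and so $\theta_j\le16\eta L_j<1/2$.

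*Decoding.* Let $\hat p_{ab}$ and $\hat p_{a|b}$ be the joint and conditional frequencies of $M_j=a$ and $\hat\pi_j(X_j)=b$. Then
$$\theta_j^2=\sum_a\frac1{\hat p_a}\sum_b\hat p_{ab}(1-\hat p_{a|b}).$$
Since $\theta_j^2<1/2$, each value $a$ has a strict majority in some cell $b$. There are at most $k$ cells, so this defines a permutation $\sigma$. Its empirical error is at most $\sum_{a,b}\hat p_{ab}(1-\hat p_{a|b})\le\theta_j^2$.

Apply Lemma B.1(c) to the $k$ level sets of $\hat\pi_j$. The population error is at most $2\theta_j^2+kC_0D/n\le512\eta^2L_j^2+kC_0D/n$, which has the stated form. $\square$

*Proof of Theorem 3.* The idea is to let two candidate decoders drift apart gradually along the path, with a single hidden sign carrying all the evidence about which one is correct.

Both classes have the same law, so there are $2n$ samples. Add a node 0 for the annotation, and call $(j-1,j)$ edge $j$. Put $L_j=\sum_{i\le j}1/\gamma_i$, with $L_0=0$, and
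$$\varepsilon=\min\Big\{\frac14,\frac{dL^2}{6144n}\Big\},\qquad b_j=\varepsilon\Big(\frac{L_j}L\Big)^4,\qquad\lambda(z)=\min\Big\{\frac12,\frac{16}L\Big(\frac\varepsilon z\Big)^{1/4}\Big\}\mathbf 1[z\le\varepsilon].$$

*Construction.* Sources are indexed by $u\in\{0,1\}^d$. Draw $G$ uniformly from $[d]$ and $Z$ uniformly from $[0,1]$, independently. Then draw a sign $\zeta$ with mean $(-1)^{u_G}\lambda(Z)$. By an independent fair coin, activate either all odd edges or all even edges. The active edges form a matching.

For an active edge $j$, write $a=b_{j-1}$, $b=b_j$ and $g=2\gamma_j$. Let $Z$ select a row of the following table, with the first row selected when $Z\le b-a/2$. Then draw a sign $\chi_j$ as in the last column.

| $(S_{j-1},S_j)$ | Probability | $\mathbb E[\chi_j\mathbf 1_{\text{row}}\mid G]$ |
|---|---|---|
| $(+,-)$ | $b-a/2$ | $(-1)^{u_G}g(b-a)$ |
| $(-,+)$ | $a/2$ | $0$ |
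| $(-,-)$ | $a/2$ | $ga$ |
| $(+,+)$ | $1-b-a/2$ | $g(1-b)$ |

In the last three rows, $\chi_j$ uses fresh randomness. The required conditional means are at most 1, because $g\le1/2$ and $a\le b\le1/4$.

In the first row, let $\chi_j$ be $\zeta$ times a fresh sign with mean $r_j/\lambda(Z)$, where $r_j=g(b-a)/(b-a/2)$. This is possible because $r_j\le1/2$ and, for $Z\le b$,
$$r_j\le4\gamma_j\Big(1-\frac{L_{j-1}^4}{L_j^4}\Big)\le\frac{16}{L_j}\le\frac{16}L\Big(\frac\varepsilon Z\Big)^{1/4}.$$

Draw a fresh uniform sign $A_{j-1}$ and put $A_j=A_{j-1}\chi_j$. An unmatched node $j$ gets a fresh uniform sign $A_j$, and has $S_j=-1$ exactly when $Z\le b_j$. Finally, set
$$X_j=(G,A_j,S_j),\qquad M_j=A_jS_j^{u_G},\qquad W=(1+A_0)/2 .$$
Since $b_0=0$, we have $M_0=A_0$ almost surely. Let $\mathcal C$ consist of the $2^{d+1}$ level-set indicators of these decoders. Each source fits the causal model, with $V$ the independent noise used to draw $X$ given $M$.

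*The assumptions hold.* Condition on $G$ and the coin. On an active edge, $M_{j-1}M_j=\chi_j(S_{j-1}S_j)^{u_G}$. Its row expectations are those of the table without the factor $(-1)^{u_G}$. Adding rows gives
$$\mathbb E[M_{j-1}M_j\mid S_{j-1}]=\mathbb E[M_{j-1}M_j\mid S_j]=g .$$
Each of $M_{j-1}$ and $M_j$ is uniform and independent of $(S_{j-1},S_j,\chi_j)$. Hence $\mathbb E[M_{j-1}\mid X_j]=gM_j$ and $\mathbb E[M_j\mid X_{j-1}]=gM_{j-1}$. If distinct nodes $i,j$ are not matched to each other, then $\mathbb E[M_i\mid X_j]=0$.

The law of $X_j$ depends on neither the coin nor $u$. Averaging over the coin therefore gives $\mathbb E[M_i\mid X_j]=\gamma_eM_j$ when $i,j$ are the ends of an edge $e$, and zero otherwise. The parts are binary, so this proves locality and gives the stated strengths and $\Delta=\gamma_1$. Each part is uniform and the two classes coincide, so $\beta=\omega=1/2$.

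*The sources are hard to distinguish.* An example is obtained from $(G,Z,\zeta)$ by a random map that does not depend on $u$. If $u$ and $u'$ differ in one coordinate, the Kullback–Leibler divergence between their samples is therefore at most
$$\frac{2n}d\int_0^1\lambda\log\frac{1+\lambda}{1-\lambda}\le\frac{6n}d\int_0^1\lambda^2\le\frac{3072\,n\varepsilon}{dL^2}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Choose the global sign of $\hat\pi_p$ so that it agrees with $A_p$ with probability at least $1/2$. This choice does not depend on $u$. Since $P(M_p\ne A_p)\le1/4$, it is the optimal sign whenever the optimal error is below $1/4$.

The set $\{G=l,\,S_p=-1\}$ has mass $\varepsilon/d$, and changing $u_l$ reverses the true decoder on it. For uniformly random $u$, the expected error on this set is therefore at least $\frac\varepsilon d\cdot\frac12(1-\frac12)$. The total error on $\{S_p=-1\}$ thus has mean at least $\varepsilon/4$ and never exceeds $\varepsilon$. For some $u$, it is at least $\varepsilon/8$ with probability at least $1/8$. By the choice of sign, the error minimized over permutations is then also at least $\varepsilon/8$. $\square$
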